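# Non-Gaussian Limits of Variational Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bernstein–von Mises theorems say that the variational Bayes (VB) posterior of a regular model is asymptotically normal at the scale $n^{-1/2}$. They require the complete-data likelihood to be smooth in the parameter. This fails in models as common as ordinal probit regression, although the observed likelihood is regular. We prove a limit theorem that does not need this smoothness. It shows that (1) the VB estimate remains asymptotically efficient, and (2) around that estimate the VB posterior takes a deterministic shape, at a scale that can be much smaller than $n^{-1/2}$. The shape minimizes a free energy built from the Hellinger transform of the missing data. For models with latent thresholds the scale is $1/n$, and the limit is unique and log-concave. It is uniform for the cutpoints of ordinal probit regression. In binary regression with latent errors, it is uniform on the convex body that solves a Minkowski problem for the design. Latent cusps give every polynomial scale between $n^{-1}$ and $n^{-1/2}$.

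Keywords: Bernstein–von Mises, variational methods, Hellinger transform, non-regular models, Minkowski problem

## 1 Introduction

Latent variables often turn an awkward likelihood into a simple one. They do not change the exact posterior of the parameter. They do change its variational approximation, which treats the parameter and the latent variables as independent.

Consider observations $x=x_{1:n}$, local latent variables $z=z_{1:n}$, and a global variable $\theta$ in an open set $\Theta\subset\mathbb R^d$, with joint density
$$p(\theta,x,z)=p(\theta)\prod_{i=1}^n p(x_i,z_i\mid\theta).$$
The data are drawn under a fixed $\theta_0$, and $\mathbb E_0$ denotes expectation under $\theta_0$.

Split the coordinates of $\theta$ into blocks, and let $\mathcal Q$ be the set of all densities that factorize over them. Singleton blocks give the mean-field family, and a single block leaves $q(\theta)$ unrestricted. VB maximizes the evidence lower bound (ELBO) over densities $q(\theta)\prod_i q_i(z_i)$, with $q\in\mathcal Q$ and each $q_i$ unrestricted. The global factor $q^*$ of a maximizer is the *VB posterior*. Its mean $\hat\theta_n^*$ is the *VB estimate* (VBE).

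Wang and Blei (2019) study $q^*$ through the *VB ideal*, the posterior obtained by optimizing the local factors separately for each $\theta$. Their main assumption concerns only the prior and the variational log likelihood that defines this ideal. A technical condition in their appendix, a bound on derivatives of $\log p(x,z\mid\theta)$, is used to link the ideal to $q^*$.

We ask what happens without that condition. *If the VB ideal is asymptotically normal but the complete-data model is not smooth, what does the VB posterior converge to?*

### 1.1 Main ideas

**Bayes's billiard table.** Let $\theta,z_1,\dots,z_n$ be independent and uniform on $(0,1)$, and observe $x_i=1\{z_i\le\theta\}$. With $s$ successes, the VB ideal is the exact posterior $\mathrm{Beta}(s+1,n-s+1)$.

Suppose $[A,B]$ is the smallest interval carrying $q(\theta)$. A finite ELBO forces $z_i\le A$ for each success and $z_i\ge B$ for each failure. The best ELBO is then
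$$\log(B-A)+s\log A+(n-s)\log(1-B).$$
Maximizing over $A$ and $B$ gives
$$q^*=\mathrm{Uniform}\Big[\frac{s}{n+1},\frac{s+1}{n+1}\Big].$$
The center is efficient, but the width is of order $1/n$ and the shape is not normal.

**The gap.** In general, the VB objective is the Kullback–Leibler (KL) divergence to the VB ideal plus a *gap*. The gap is minus the log Hellinger transform of the experiment in which $z$ is observed given $x$. Convergence of Hellinger transforms characterizes convergence of experiments, whether or not the limit is Gaussian (Le Cam and Yang, 2000). We therefore assume that the gap has a local limit, in place of assuming derivatives.

**Results.**

- Theorem 2 is the general limit theorem. The VB ideal determines the center of $q^*$. In the non-smooth coordinates, the gap determines its scale and shape.
- Corollary 3 shows that credible intervals in those coordinates have limiting coverage zero. It also recovers the correct covariance from $d$ further VB fits.
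- Proposition 5 and Theorem 6 treat models with latent thresholds. They establish a unique log-concave limit and compute it in two broad cases.
- Corollaries 7–10 give explicit limits in four models.

| Name | Definition |
|---|---|
| VB ideal $\pi_n$ | Equals $p(\theta\mid x)$, since the local factors are unrestricted |
| Hellinger transform | $H(q;x_i)=\int\exp\{\int\log p(z\mid x_i,\theta)\,q(d\theta)\}\,dz$ |
| Gap | $G_n(q)=-\sum_i\log H(q;x_i)$ |
| VB objective | $T_n(q)=\mathrm{KL}(q\Vert\pi_n)+G_n(q)$ |

**Table 1:** Glossary.

**Related work.** The closest results are those of Han and Yang (2019) and Zhang and Yang (2024). They assume that $\log p(z\mid x,\theta)$ has three derivatives. They prove that $q^*$ is asymptotically normal, with precision determined by the complete-data information; see also Wang and Titterington (2005). Yan, Xu and Wang (2025) allow the dimension to grow. Pham, Le and Ho (2026) derive weak limits for overfitted mixtures, where the kernel is smooth and the observed model is singular. None of these results covers a latent jump or cusp. We borrow the profiling formula of Han and Yang, and the Γ-convergence strategy of Wang and Blei.

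A second line of work concerns non-regular models. Ibragimov and Has'minskii (1981) found the rates and limit experiments for *observed* jumps and cusps. There the rescaled posterior typically has a random shape (Ghosal, Ghosh and Samanta, 1995). Here the singularity is unobserved, and VB inherits its rate with a deterministic shape. In ordinal probit regression, the tight coupling of cutpoints and latent variables is known to slow the Gibbs sampler of Albert and Chib (1993); see Cowles (1996). Recent variational methods for that model use point estimates of the cutpoints (Aliverti, 2025).

**This paper.** Section 2 introduces the assumptions, and Section 3 gives the limit theorems. Section 4 applies them, and Section 5 discusses their scope. Full proofs are in the appendix.

## 2 The VB ideal and the gap

All sample spaces are Polish and all densities are jointly Borel. We fix a measurable global maximizer of the ELBO. "With high probability" means with probability tending to one.

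### 2.1 The VB ideal

**Assumption 1.** There are a positive definite matrix $V$ and a sequence $\hat\theta_n=\theta_0+O_P(n^{-1/2})$ with the following properties.

1. (Local normality) $\log\{n^{-d/2}\pi_n(\hat\theta_n+u/\sqrt n)\}\to\log\mathcal N(u;0,V^{-1})$ in probability, uniformly on compact sets.
2. (Envelope) For some $a,C>0$, with high probability, $\pi_n(\theta)\le Cn^{d/2}e^{-an|\theta-\hat\theta_n|^2}$ on a fixed neighborhood of $\theta_0$.
3. (Tails) For each neighborhood $U$ of $\theta_0$ there is $a_U>0$ such that, with high probability, $\int_{U^c}(1+|\theta|)\pi_n\le e^{-a_Un}$.

This is classical regularity of the observed model. It holds, with $\hat\theta_n$ the local maximum likelihood estimate and $V$ the Fisher information, under these conditions:

- The prior is continuous and positive at $\theta_0$ and has a finite mean.
- The log likelihood is $C^2$ near $\theta_0$, its Hessian has an integrable envelope, the usual information identities hold, and $V$ is nonsingular.
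- Uniformly consistent tests exist, or the log likelihood is concave.

Indeed, part 3 follows from concavity or from the theorem of Schwartz (1965), applied to the finite measure $(1+|\theta|)p(\theta)\,d\theta$. Parts 1 and 2 then follow by Laplace's method.

### 2.2 The gap

**Lemma 1.**

1. For fixed $q(\theta)$, the ELBO maximized over the local factors equals $\log p(x)-T_n(q)$.
2. $G_n$ is nonnegative and concave: $G_n(\mathbb E\,q)\ge\mathbb E\,G_n(q)$ for any random probability measure $q$.
3. For each block $j$, the marginal densities satisfy $q_j^*\le e^{T_n(q^*)}\pi_{n,j}$.

*Proof sketch.* All three parts come from the chain rule for KL divergence. See Appendix A. ∎

Write $\theta=(\beta,\gamma)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $\gamma$ collects the non-smooth coordinates. Let
$$\delta_n=\mathrm{diag}(n^{-1/2}I_{d_1},\ \varepsilon_nI_{d_2}),\qquad \sqrt n\,\varepsilon_n\to0,\qquad \log(1/\varepsilon_n)=o(n).$$
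If $h=(h_\beta,h_\gamma)$ has law $\rho$, let $\rho_{c,n}$ be the law of $c+\delta_nh$. Let $\mathcal P_R$ be the set of laws on $\{|h|\le R\}$. Let $q_{\theta,\theta'}$ put mass $1/2$ at each of $\theta$ and $\theta'$.

**Assumption 2.**

1. (Local limit) There is a finite functional $G$ on compactly supported laws, weakly lower semicontinuous on each $\mathcal P_R$, such that for every $R$,
$$\sup_{|c-\theta_0|\le n^{-1/4}}\ \sup_{\rho\in\mathcal P_R}|G_n(\rho_{c,n})-G(\rho)|\xrightarrow{P}0.$$
2. (Separation) For some $a,b>0$, with high probability, $G_n(q_{\theta,\theta'})\ge a|\gamma-\gamma'|/\varepsilon_n-b$ for all $\theta,\theta'$ in a fixed neighborhood of $\theta_0$.

The first part plays the role of local asymptotic normality for the missing data. The second says that the missing data distinguish values of $\gamma$ that are many multiples of $\varepsilon_n$ apart. We verify both in every application.

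By Lemma 1, $G$ is nonnegative and concave. By the uniformity in $c$, it is translation invariant. Write $\rho^B$ for $\rho$ conditioned on $B$. Concavity and nonnegativity make $\rho(B)G(\rho^B)$ increasing in $B$, so we extend $G$ to all laws by
$$G(\rho)=\sup_{B\text{ bounded}}\rho(B)\,G(\rho^B).$$
Then $G(\rho^B)\to G(\rho)$ along growing balls or cubes.

## 3 Limits of variational Bayes

### 3.1 The VB posterior

For $\rho\in\mathcal Q$ with a finite first moment, define
$$J(\rho)=\int\rho\log\rho+\tfrac12\mathrm{tr}\{V_{\beta\beta}\,\mathrm{Cov}_\rho(h_\beta)\}+G(\rho).$$
Let $\mathcal M$ be the set of minimizers of $J$ with mean zero.

**Theorem 2 (Variational limit theorem).** Under Assumptions 1 and 2, $\mathcal M$ is nonempty and the following hold.

1. The VBE satisfies $\sqrt n(\hat\theta_n^*-\hat\theta_n)\xrightarrow{P}0$.
2. Let $\rho_n^*$ be the law of $\delta_n^{-1}(\theta-\hat\theta_n^*)$ under $q^*$. Its first absolute moment is $O_P(1)$, and
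$$\inf_{\rho\in\mathcal M}\|\rho_n^*-\rho\|_{\mathrm{TV}}\xrightarrow{P}0.$$
3. The optimal ELBO satisfies
$$\log p(x)-\max\mathrm{ELBO}=d_2\log\frac1{\sqrt n\,\varepsilon_n}+\tfrac12\log\det(2\pi V^{-1})+\min J+o_P(1).$$

*Proof sketch.* The VB ideal spreads over a diverging number of windows of size $\delta_n$, and the minimal KL divergence tends to infinity. So closeness to the ideal cannot supply compactness. Instead, concavity bounds the gap below by an average over pairs of points, which confines $q^*$ to one window. Matching upper and lower bounds then identify the window and the shape. See Appendix B. ∎

When $\hat\theta_n$ is the maximum likelihood estimate, part 1 says that the VBE is efficient. The uncertainty that VB reports is nevertheless of the wrong order.

**Corollary 3.** Suppose Assumptions 1 and 2 hold.

1. If $\sqrt n(\hat\theta_n-\theta_0)$ has a nondegenerate normal limit, then each equal-tailed VB credible interval of fixed level for a coordinate of $\gamma$ has coverage tending to zero.
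2. Suppose $\Theta$ is bounded, and let $\hat\theta^*_{n,\lambda}$ be the VBE under the prior proportional to $p(\theta)e^{\sqrt n\lambda^\top\theta}$. Then $\sqrt n(\hat\theta^*_{n,\lambda}-\hat\theta_n^*)\xrightarrow{P}V^{-1}\lambda$.

*Proof.* By Theorem 2 and Markov's inequality, both endpoints of the interval are within $o_P(n^{-1/2})$ of the corresponding coordinate of $\hat\theta_n$. This gives part 1.

For part 2, dominated convergence shows that the tilted posterior satisfies Assumption 1 with center $\hat\theta_n+V^{-1}\lambda/\sqrt n$. The tilt changes the tail bound only by a factor $e^{O(\sqrt n)}$, and it does not change the gap. Theorem 2 uses the prior only through Assumption 1, so it applies to both fits. ∎

Part 2 is a finite-difference form of the linear response method of Giordano, Broderick and Jordan (2018).

### 3.2 Threshold models

In this subsection, $x$ denotes one observation and $z\in\mathbb R$ its latent variable.

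**Definition 4.** A *threshold model* is one in which, for $\theta$ in a ball $U_0$ around $\theta_0$,
$$p(z\mid x,\theta)=f_k(z,x,\theta)\quad\text{when }t_k(x,\gamma)<z\le t_{k+1}(x,\gamma),\qquad k=0,\dots,m.$$
Here $-\infty=t_0<t_1<\dots<t_m<t_{m+1}=\infty$, and the following conditions hold.

1. The thresholds $t_1,\dots,t_m$ are $C^1$ in $\gamma$. For each $k$ and $x$, either $f_k\equiv0$, or $f_k$ is positive, continuous in $(z,\theta)$ and $C^1$ in $\theta$.
2. Taking suprema over $U_0$, put $\bar f_k=\sup f_k$, $\bar s_k=\sup|\nabla_\theta\log f_k|$ (zero if $f_k\equiv0$), and $M(x)=\max_k\sup|\nabla_\gamma t_k|$. Then $\mathbb E_0\Lambda<\infty$, where
$$\Lambda(x)=\sum_k\Big\{\int\bar f_k\,\bar s_k^2\,dz+M(x)\sup_z\bar f_k\Big\}.$$
3. Let $v_k=\nabla_\gamma t_k(x,\gamma_0)$, and let $l_k,r_k$ be the left and right limits of $p(\cdot\mid x,\theta_0)$ at $t_k(x,\gamma_0)$. Then $\mathbb E_0\sum_k|r_k-l_k|\,|v_k^\top e|>0$ for all $e\ne0$.

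With the convention $0^0=1$, and with $F_Y$ the distribution function of $Y$, define
$$\psi(u;l,r)=(1-u)l+ur-l^{1-u}r^u,\qquad S(Y;l,r)=\int_{\mathbb R}\psi(F_Y(s);l,r)\,ds.$$
Let $V_{\rm mis}$ be the second moment matrix of $\nabla_\beta\log p(z\mid x,\theta_0)$.

**Proposition 5.** A threshold model satisfies Assumption 2 with $\varepsilon_n=1/n$ and
$$G(\rho)=\tfrac12\mathrm{tr}\{V_{\rm mis}\mathrm{Cov}_\rho(h_\beta)\}+\mathcal S(\rho),\qquad \mathcal S(\rho)=\mathbb E_0\sum_{k=1}^mS(v_k^\top h_\gamma;l_k,r_k).$$

*Proof sketch.* The quantity $1-H$ integrates the difference between an arithmetic and a geometric mean. Away from the thresholds, that difference is approximately a variance. Near a threshold, it is approximately $\psi$. See Appendix C. ∎

**Theorem 6 (Limit law for threshold models).** In a threshold model satisfying Assumption 1, $\rho_n^*$ converges in total variation, in probability, to
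$$\mathcal N(0,V_{\mathcal Q}^{-1})\otimes\rho_\gamma.$$
Here $V_{\mathcal Q}$ is the block-diagonal part of $V_{\beta\beta}+V_{\rm mis}$, and $\rho_\gamma$ is described as follows.

1. It is the unique mean-zero minimizer of $\int\rho\log\rho+\mathcal S(\rho)$ among densities that factorize over the blocks. It is log-concave.
2. Suppose every $v_k$ is a nonnegative multiple of a coordinate vector. Then the coordinates are independent under $\rho_\gamma$, whatever the blocks. Their distribution functions solve
$$F_j'=W_j(F_j),\qquad W_j(u)=\mathbb E_0\sum_kv_{kj}\,\psi(u;l_k,r_k).$$
That is, $F_j^{-1}(u)=\text{const}+\int_{1/2}^uds/W_j(s)$.
3. Suppose instead that $l_kr_k=0$ always. Define a measure $\mu$ on the unit sphere by
$$\int g\,d\mu=\mathbb E_0\sum_k\{r_k\,g(v_k)+l_k\,g(-v_k)\}$$
for $g$ positively homogeneous of degree one, and suppose $\int e\,\mu(de)=0$.
   - If $\gamma$ lies in one block, then $\rho_\gamma$ is uniform on the convex body $K$ with centroid zero and surface area measure $\mathrm{vol}(K)\,\mu$.
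   - If the blocks are singletons, then $\rho_\gamma$ is uniform on the centered box with side lengths $2/\int|e_j|\,\mu(de)$.

*Proof sketch.* The functional $\mathcal S$ is concave under mixing and convex under transport. Linearizing the first property gives log-concavity, and the second then gives uniqueness. Part 2 reduces to a pointwise inequality, and part 3 to Minkowski's inequality. See Appendix D. ∎

With no thresholds, Theorem 6 reduces to the normal limit of Han and Yang (2019). With thresholds, Theorem 2 also gives
$$\max\mathrm{ELBO}=\log p(x)-\tfrac{d_2}{2}\log n+O_P(1).$$
The ELBO thus charges $\log n$ for each threshold parameter, twice the charge of the Bayesian information criterion. In smooth models the two criteria agree to order one (Zhang and Yang, 2024).

## 4 Applications

In this section the prior is continuous and positive at $\theta_0$ and has a finite mean. Convergence is in total variation, in probability, and $\phi$ is the standard normal density. Appendix E verifies the assumptions and proves the four corollaries. In each model the VBE $(\hat\beta^*,\hat\gamma^*)$ is asymptotically normal and efficient.

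### 4.1 Ordinal probit regression

Let the covariate $w$ be bounded, with nonsingular covariance. Let $z\mid w\sim\mathcal N(w^\top\beta,1)$. We observe $w$ and the number $y$ of cutpoints $\gamma_1<\dots<\gamma_m$ that lie below $z$.

**Corollary 7.** Put $\lambda_k=\mathbb E_0\,\phi(\gamma_{0k}-w^\top\beta_0)$. Under the mean-field VB posterior, jointly and with independent limits,
$$\sqrt n(\beta_j-\hat\beta_j^*)\to\mathcal N(0,1/\mathbb E_0w_j^2),\qquad n\lambda_k(\gamma_k-\hat\gamma_k^*)\to\mathrm{Uniform}[-\tfrac12,\tfrac12].$$

### 4.2 Binary regression with latent errors

Let $z$ have the standard normal or logistic density $f$, independently of $w$. Suppose $w$ is bounded and $\mathbb E_0ww^\top$ is nonsingular. We observe $w$ and $y=1\{z\le w^\top\gamma\}$.

**Corollary 8.** If $q(\gamma)$ is unrestricted, then $n(\gamma-\hat\gamma^*)$ converges to the uniform law on the body $K$ of Theorem 6, with
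$$\int g\,d\mu=\mathbb E_0\big[f(w^\top\gamma_0)\{g(w)+g(-w)\}\big].$$
Every origin-symmetric convex body arises in this way from some design. For the mean-field family, the limit is uniform on the centered box with side lengths $1/\mathbb E_0[f(w^\top\gamma_0)|w_j|]$.

In the probit case, taking $w^\top\gamma-z$ as the latent variable gives the usual normal limit at scale $n^{-1/2}$. The two representations have the same VB ideal. The ideal therefore determines neither the shape nor the rate of the VB posterior.

### 4.3 A change point in a mismeasured covariate

Let $z\sim\mathcal N(0,1)$, and let $w$ be $z$ plus independent normal noise of known positive variance. Given $(z,w)$, the response $y$ has density $g_0$ if $z\le\gamma$ and $g_1$ otherwise. The two densities are known, positive and distinct. We observe $(w,y)$.

**Corollary 9.** Under the VB posterior, $n(\gamma-\hat\gamma^*)$ converges to the mean-zero law whose distribution function solves
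$$F'=\phi(\gamma_0)\Big\{1-\int g_0(y)^{1-F}g_1(y)^F\,dy\Big\}.$$

The limit does not depend on the size of the measurement error. For unit-variance normal responses whose means differ by $\Delta$, the expression in braces is $1-e^{-\Delta^2F(1-F)/2}$. Up to scale, the limit moves from logistic as $\Delta\to0$ to uniform as $\Delta\to\infty$.

### 4.4 A latent cusp

Let $z-\gamma$ have density $f(s)\propto e^{-|s|^\alpha}$, with $0<\alpha<1/2$, and let $x\mid z\sim\mathcal N(z,1)$. Put
$$\kappa=1+2\alpha,\qquad c_\alpha=\tfrac14f(0)\int(|s-1|^\alpha-|s|^\alpha)^2\,ds.$$

**Corollary 10.** Under the VB posterior, $n^{1/\kappa}(\gamma-\hat\gamma^*)$ converges to the unique mean-zero minimizer $\rho$ of
$$\int\rho\log\rho+c_\alpha\iint|h-h'|^\kappa\rho(h)\rho(h')\,dh\,dh'.$$
This density satisfies $\rho(h)\propto\exp\{-2c_\alpha\int|h-h'|^\kappa\rho(h')\,dh'\}$.

## 5 Discussion

The normal limit in variational Bernstein–von Mises theorems depends on smoothness of the missing-data model. In the non-smooth models studied here, the point estimate stays efficient, while the reported uncertainty follows the Hellinger transform of the missing data.

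The results assume fixed dimension and unrestricted factors, and they give no rate for the total variation error. They also concern global maximizers, which matters for hard thresholds. In the billiard example with $0<s<n$, every interval $[A,B]\subset(0,1)$ is a fixed point of coordinate ascent. In such models the profiled objective $T_n$ has to be optimized directly.

# Appendix

## A Proof of Lemma 1

By the chain rule,
$$\log p(x)-\mathrm{ELBO}=\mathrm{KL}(q\Vert\pi_n)+\sum_i\int\mathrm{KL}\big(q_i\,\Vert\,p(\cdot\mid x_i,\theta)\big)\,q(d\theta).$$
The $i$th summand is $\int q_i\log(q_i/\Gamma)$, where $\Gamma(z)=\exp\int\log p(z\mid x_i,\theta)\,q(d\theta)$. Its infimum over $q_i$ is $-\log\int\Gamma=-\log H(q;x_i)$. This proves part 1. It also exhibits $G_n$ as an infimum of nonnegative linear functionals of $q$, which proves part 2.

For part 3, let $\nu$ be the product of all optimal factors except $q_j$. As a function of $q_j$, the objective is $\mathrm{KL}(q_j\Vert\pi_{n,j})+\int k\,dq_j$, where $k(\theta_j)=\mathrm{KL}(\nu\Vert p(\cdot\mid\theta_j,x))\ge0$. The minimizer is $\pi_{n,j}e^{-k}/Z$, with $Z$ the normalizing constant. The minimum is $-\log Z=T_n(q^*)$. ∎

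## B Proof of Theorem 2

It suffices to show that every subsequence has a further subsequence along which the conclusions hold almost surely. Fix a cube $U$ around $\theta_0$ inside the neighborhoods of both assumptions. Choose the further subsequence so that, almost surely, all assumed convergences hold, all assumed inequalities hold eventually, and eventually $|\hat\theta_n-\theta_0|\le n^{-1/4}/2$. Fix such a sample path.

Let $D_n=\sqrt n\,\delta_n$, which tends to $D=\mathrm{diag}(I_{d_1},0)$. Define
$$L_n=d_2\log\frac1{\sqrt n\varepsilon_n}+\tfrac12\log\det(2\pi V^{-1}),$$
$$e_n(u)=-\log\{n^{-d/2}\pi_n(\hat\theta_n+u/\sqrt n)\}-\tfrac12\log\det(2\pi V^{-1}).$$
Then $e_n(u)\to\frac12u^\top Vu$ locally uniformly. Also $e_n(u)\ge a|u|^2-C$ whenever $\hat\theta_n+u/\sqrt n\in U$. For $c=\hat\theta_n+u/\sqrt n$, a change of variables gives
$$T_n(\rho_{c,n})-L_n=\int\rho\log\rho+\mathbb E_\rho\,e_n(u+D_nh)+G_n(\rho_{c,n}).\tag{1}$$

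**Step 1: upper bound.** Let $\rho\in\mathcal Q$ have compact support and mean zero. With $u=0$, the right side of (1) tends to $J(\rho)$. For any $\rho$ with $J(\rho)<\infty$, condition on growing cubes and recenter. This preserves $\mathcal Q$, and each term of $J$ converges. Hence
$$\limsup\{T_n(q^*)-L_n\}\le\inf J<\infty.\tag{2}$$

**Step 2: localization.** By (2), $T_n(q^*)=o(n)$. Lemma 1(3) and Assumption 1(3), applied to each block, show that $\int_{U^c}(1+|\theta|)\,dq^*$ is exponentially small.

Let $\eta_n=q^*(U^c)$, let $q^\circ=(q^*)^U\in\mathcal Q$, and let $c_n$ be the mean of $q^\circ$. Then
$$\|q^\circ-q^*\|_{\rm TV}\to0,\qquad\delta_n^{-1}(c_n-\hat\theta_n^*)\to0.\tag{3}$$
Split the KL integral over $U$ and $U^c$, and apply Lemma 1(2) to the gap. This gives
$$T_n(q^*)\ge(1-\eta_n)T_n(q^\circ)+\eta_n\log\eta_n+(1-\eta_n)\log(1-\eta_n).$$
Since $q^*$ is optimal, $T_n(q^\circ)=T_n(q^*)+o(1)$.

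**Step 3: compactness.** Let $\rho_n$ be the density of $h=\delta_n^{-1}(\theta-c_n)$ under $q^\circ$, and put $u_n=\sqrt n(c_n-\hat\theta_n)$. If $\theta,\theta'$ are independent draws from $q^\circ$, then $q^\circ=\mathbb E\,q_{\theta,\theta'}$. Concavity, separation and $\mathbb Eh=0$ give
$$G_n(q^\circ)\ge a\,\mathbb E|h_\gamma-h_\gamma'|-b\ge a\,\mathbb E|h_\gamma|-b.$$
The other two terms of (1) satisfy
$$\mathbb E\,e_n(u_n+D_nh)\ge a|u_n|^2+a\,\mathbb E|h_\beta|^2-C,\qquad\int\rho_n\log\rho_n\ge-\tfrac a2\,\mathbb E(|h_\beta|^2+|h_\gamma|)-C.$$
The second inequality is nonnegativity of the KL divergence to the density proportional to $e^{-a(|h_\beta|^2+|h_\gamma|)/2}$.

By (1) and (2), the quantities $|u_n|$, $\mathbb E|h_\beta|^2$, $\mathbb E|h_\gamma|$ and $\int\rho_n\log\rho_n$ are bounded. With Step 2, this gives the moment bound in the theorem. It also gives $|c_n-\theta_0|\le n^{-1/4}$ eventually.

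From any subsequence, extract one along which
$$u_n\to u,\qquad\rho_n\to\rho\text{ weakly},\qquad\mathbb E_{\rho_n}|h_\gamma|\to\mathbb E_\rho|h_\gamma|+\tau,\quad\tau\ge0.$$
The law $\rho$ factorizes over the blocks, and $\mathbb E_\rho h_\beta=0$.

**Step 4: lower bound.** Let $\nu\propto e^{-|h|^{1/2}}$. Then $\int\rho_n\log\rho_n=\mathrm{KL}(\rho_n\Vert\nu)+\mathbb E_{\rho_n}\log\nu$. The first term is lower semicontinuous, and the second converges by uniform integrability. So $\rho$ has a density, and
$$\liminf\int\rho_n\log\rho_n\ge\int\rho\log\rho.\tag{4}$$
Skorokhod's representation and Fatou's lemma give
$$\liminf\mathbb E_{\rho_n}e_n(u_n+D_nh)\ge\tfrac12u^\top Vu+\tfrac12\mathrm{tr}\{V_{\beta\beta}\mathrm{Cov}_\rho(h_\beta)\}.\tag{5}$$

For the gap, take a ball $B$ large enough that $p_n=\rho_n(B^c)<1/4$. Decompose
$$\rho_n=(1-2p_n)\rho_n^B+2p_n\big(\tfrac12\rho_n^B+\tfrac12\rho_n^{B^c}\big).$$
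The last mixture is an average of two-point laws, with one point drawn from each component. Concavity and separation give
$$G_n(q^\circ)\ge(1-2p_n)\,G_n\big((\rho_n^B)_{c_n,n}\big)+2a\int_{B^c}|h_\gamma|\rho_n-Cp_n,$$
where $C$ does not depend on $B$. As $n\to\infty$, $\rho_n^B\to\rho^B$ weakly, and the integral has a limit of at least $\tau$. Apply Assumption 2(1), and then let $B$ grow:
$$\liminf G_n(q^\circ)\ge G(\rho)+2a\tau.\tag{6}$$

**Step 5: conclusion.** Adding (4)–(6) and comparing with (2) yields
$$\inf J\ge J(\rho)+\tfrac12u^\top Vu+2a\tau.$$
So $u=0$, $\tau=0$, and $\rho$ minimizes $J$. Since $\tau=0$, the variable $h_\gamma$ is uniformly integrable, and $\rho$ has mean zero. Thus $\rho\in\mathcal M$. Moreover, each term in (4)–(6) converges to its lower bound. With (3), this proves parts 1 and 3.

In particular, $\mathrm{KL}(\rho_n\Vert\nu)\to\mathrm{KL}(\rho\Vert\nu)$. For $\bar\rho_n=(\rho_n+\rho)/2$,
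$$\mathrm{KL}(\rho_n\Vert\bar\rho_n)+\mathrm{KL}(\rho\Vert\bar\rho_n)=\mathrm{KL}(\rho_n\Vert\nu)+\mathrm{KL}(\rho\Vert\nu)-2\,\mathrm{KL}(\bar\rho_n\Vert\nu).$$
By lower semicontinuity, the right side has upper limit at most zero. Pinsker's inequality gives $\rho_n\to\rho$ in $L^1$. Part 2 follows from (3) and the continuity of translation in $L^1$. ∎

## C Proof of Proposition 5

**Properties of $S$.** The function $\psi(\cdot;l,r)$ is concave and lower semicontinuous. It vanishes at $0$ and $1$ and takes values in $[0,l+r]$. For integrable $Y$, integration by parts gives
$$S(Y;l,r)=\begin{cases}-\int_0^1F_Y^{-1}(u)\,\psi'(u)\,du,&l,r>0,\\ r\,(\operatorname{ess\,sup}Y-\mathbb EY),&l=0,\\ l\,(\mathbb EY-\operatorname{ess\,inf}Y),&r=0.\end{cases}\tag{7}$$
In the first case, $-\psi'$ is nondecreasing. By the rearrangement inequality, $S$ is then the maximum of $\mathbb E[Y\xi]$ over all $\xi$ distributed as $-\psi'$ of a uniform variable. So in every case $S$ is convex in the random variable $Y$. For bounded variables, (7) also gives
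$$|S(Y;l,r)-S(Y';l,r)|\le2(l+r)\|Y-Y'\|_\infty.\tag{8}$$
As a function of the law of $Y$, $S$ is concave, and it is weakly lower semicontinuous by Fatou's lemma. Hence the stated formula for $G$ is lower semicontinuous and agrees with its extension in Section 2.2.

**One observation.** Let $G_x$ be the stated functional before averaging over $x$. For $\rho\in\mathcal P_R$, let $q$ be the law of $c+(\sqrt\varepsilon h_\beta,\varepsilon h_\gamma)$. We claim that, as $(c,\varepsilon)\to(\theta_0,0)$,
$$\frac{1-H(q;x)}{\varepsilon}\le C_R\Lambda(x),\qquad\sup_{\rho\in\mathcal P_R}\Big|\frac{1-H(q;x)}{\varepsilon}-G_x(\rho)\Big|\to0.\tag{9}$$
The bound holds on a neighborhood of $(\theta_0,0)$ that does not depend on $x$.

Write $1-H=\int(A-\Gamma)\,dz$, where $A$ and $\Gamma$ are the arithmetic and geometric means of $p(z\mid x,\theta)$ under $q$. Call $\{z:|z-t_k(x,c_\gamma)|\le\varepsilon RM(x)\}$ the $k$th window.

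Outside the windows, a single $f_k$ applies on the whole support of $q$. If it vanishes, it contributes nothing. Otherwise put $Y=\log f_k(z,x,\theta)$. By Taylor's theorem,
$$\tfrac12e^{\inf Y}\,\mathrm{Var}\,Y\le A-\Gamma\le\tfrac12e^{\sup Y}\,\mathrm{Var}\,Y.\tag{10}$$
Thus $(A-\Gamma)/\varepsilon\le R^2\bar f_k\bar s_k^2$. Uniformly in $|h|\le R$,
$$Y-\log f_k(z,x,c)=\sqrt\varepsilon\,h_\beta^\top\nabla_\beta\log f_k(z,x,\theta_0)+o(\sqrt\varepsilon).$$
Dominated convergence gives the covariance term of $G_x$, uniformly in $\rho$.

The windows contribute at most $C_R\varepsilon\Lambda(x)$, since $A-\Gamma\le\max_k\bar f_k$. For fixed $x$, they are eventually disjoint. On the $k$th window, $f_{k-1}=l_k(1+o(1))$ and $f_k=r_k(1+o(1))$ uniformly. Put
$$z=t_k(x,c_\gamma)+\varepsilon s,\qquad Y=\{t_k(x,\gamma)-t_k(x,c_\gamma)\}/\varepsilon=v_k^\top h_\gamma+o(1).$$
Then $A-\Gamma=\psi(F_Y(s);l_k,r_k)+o(1)$ for almost every $s$, uniformly. By (8), the window contributes $\varepsilon\{S(v_k^\top h_\gamma;l_k,r_k)+o(1)\}$. This proves (9).

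**Summation.** Let $\omega_\eta(x)$ be the supremum of the error in (9) over $|c-\theta_0|\le\eta$ and $\varepsilon\le\eta$. By dominated convergence, $\mathbb E_0\omega_\eta\to0$ as $\eta\to0$. Take $\varepsilon=1/n$. The law of large numbers for $\omega_\eta$ shows that
$$\sum_i\{1-H(\rho_{c,n};x_i)\}-\frac1n\sum_iG_{x_i}(\rho)\to0$$
with the uniformity required in Assumption 2(1).

Fix the pattern of zeros among the $l_k$ and $r_k$. Then $G_x\in\ell^\infty(\mathcal P_R)$ depends continuously on finitely many real quantities: the conditional information matrix and the $v_k,l_k,r_k$. So $G_x$ is separably valued, with integrable norm. The strong law in separable Banach spaces gives $n^{-1}\sum_iG_{x_i}\to G$ uniformly on $\mathcal P_R$.

Finally, $\sum_i(1-H)^2\le C_R^2n^{-2}\sum_i\Lambda(x_i)^2\to0$ almost surely. So $1-H$ may be replaced by $-\log H$.

**Separation.** We have
$$1-H(q_{\theta,\theta'};x)=\tfrac12\int\big(\sqrt{p(z\mid x,\theta)}-\sqrt{p(z\mid x,\theta')}\big)^2dz.$$
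Keep only the $z$ that lie between $t_k(x,\gamma)$ and $t_k(x,\gamma')$ for some $k$. With $e=(\gamma-\gamma')/|\gamma-\gamma'|$, as $\theta,\theta'\to\theta_0$,
$$\frac{1-H(q_{\theta,\theta'};x)}{|\gamma-\gamma'|}\ge N_x(e)-o(1),\qquad N_x(e)=\tfrac12\sum_k(\sqrt{l_k}-\sqrt{r_k})^2|v_k^\top e|.$$
By Definition 4(3), $\mathbb E_0N_x\ge3a$ on the unit sphere for some $a>0$. The largest shortfall below $N_x(e)$ over a ball around $\theta_0$ is at most $C\Lambda(x)$. Its mean is therefore below $a$ when the ball is small. The law of large numbers, which is uniform in $e$, gives $G_n(q_{\theta,\theta'})\ge an|\gamma-\gamma'|$ on that ball with high probability. ∎

## D Proof of Theorem 6

By Theorem 2 and Proposition 5, it suffices to identify $\mathcal M$. Replacing $\rho$ by the product of its $\beta$ and $\gamma$ marginals preserves $\mathcal Q$. It changes only the term $\int\rho\log\rho$, which it strictly decreases unless the two parts were already independent. The $\beta$ factor is the stated normal law, because normal laws uniquely maximize entropy at fixed covariance. From now on, $h=h_\gamma$.

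**Log-concavity.** Let $D(y,l)=y\log(y/l)-y+l\ge0$, with $D(y,0)=\infty$ for $y>0$. Then
$$\psi(u;l,r)=\min_{y\ge0}\{(1-u)D(y,l)+uD(y,r)\},$$
and the minimum is attained at $y=l^{1-u}r^u$.

Fix a minimizer $\rho$ and a triple $(v,l,r)$. Let $F$ be the distribution function of $v^\top h$ under $\rho$, and put $y(s)=l^{1-F(s)}r^{F(s)}$. Define
$$\chi(t)=\int_{-\infty}^tD(y(s),l)\,ds+\int_t^\infty D(y(s),r)\,ds.$$
By Tonelli's theorem, $S(Y;l,r)\le\mathbb E\chi(Y)$ for every $Y$, with equality when $Y$ has distribution function $F$.

The function $\chi$ is convex. If $l,r>0$, then $\chi'(t)=y(t)\log(r/l)+l-r$, which is nondecreasing. If $l=0<r$, let $b=\operatorname{ess\,sup}v^\top h$, which is finite for almost every $x$ because $\mathcal S(\rho)<\infty$. Then $\chi(t)=r(b-t)$ for $t\le b$, and $\chi(t)=\infty$ for $t>b$. The case $r=0<l$ is symmetric, and $l=r=0$ gives $\chi=0$.

Thus $\Xi(h)=\mathbb E_0\sum_k\chi_{k,x}(v_k^\top h)$ is convex, and $\mathcal S(\rho')\le\int\Xi\,d\rho'$, with equality at $\rho'=\rho$. So $\rho$ also minimizes $\int\rho'\log\rho'+\int\Xi\,d\rho'$. By the Gibbs variational principle, each block factor of $\rho$ is proportional to $\exp(-\mathbb E\,\Xi)$, where the expectation is over the other blocks. Each factor is therefore log-concave.

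**Uniqueness.** We use the following facts (McCann, 1997). Between two densities $\rho_0,\rho_1$ there is a transport map $\nabla g$ with $g$ convex. Any such map satisfies $\rho_0=\rho_1(\nabla g)\det\nabla^2g$ almost everywhere under $\rho_0$, where $\nabla^2g$ is the Alexandrov Hessian. The law $\rho_{1/2}$ of $(h+\nabla g(h))/2$, for $h\sim\rho_0$, also has a density.

Let $\rho_0,\rho_1$ be mean-zero minimizers. They have finite variances by log-concavity. Label them so that $\mathrm{tr}\,\mathrm{Cov}\rho_1\le\mathrm{tr}\,\mathrm{Cov}\rho_0$. Construct $\nabla g$ block by block, so that $\rho_{1/2}$ factorizes.

Convexity of $S$ gives $\mathcal S(\rho_{1/2})\le\frac12\{\mathcal S(\rho_0)+\mathcal S(\rho_1)\}$. The same inequality holds for $\int\rho\log\rho$, by the change of variables formula and
$$\det\frac{I+\nabla^2g}{2}\ge(\det\nabla^2g)^{1/2}.$$
Optimality forces equality. Hence $\nabla^2g=I$ almost everywhere on the interior of the support of $\rho_0$.

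That interior is convex, and the singular part of the distributional Hessian of $g$ is positive semidefinite. So $N(h)=\nabla g(h)-h$ is monotone there. For independent $h,h'\sim\rho_0$,
$$\mathbb E|\nabla g(h)-\nabla g(h')|^2\ge\mathbb E|h-h'|^2+\mathbb E|N(h)-N(h')|^2.$$
By our labeling, $N$ must be constant. Both means are zero, so $\rho_0=\rho_1$.

Transport convexity is used for mean-field problems by Lacker, Mukherjee and Yeung (2022). Related entropy problems define moment measures (Cordero-Erausquin and Klartag, 2015; Santambrogio, 2016).

**Part 2.** Here $\mathcal S(\rho)=\sum_j\int W_j(F_j(s))\,ds$ depends only on the marginals, so the optimal coordinates are independent. For a density $\rho$ on the line with distribution function $F$,
$$\int\rho\log\rho+\int W_j(F)\ge\mathbb E_\rho\Big[\log\rho(h)+\frac{W_j(F(h))}{\rho(h)}\Big]\ge1+\int_0^1\log W_j(u)\,du.$$
The last step uses $\log y+w/y\ge1+\log w$ and the fact that $F(h)$ is uniform. Equality holds when $\rho=W_j(F)$.

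The function $W_j$ is bounded and concave, and it is positive on $(0,1)$ by Definition 4(3). So $W_j(u)\ge c\min(u,1-u)$ for some $c>0$. The stated quantile function therefore defines a law with a finite mean, and this law attains the bound.

**Part 3.** Let $\rho$ have mean zero. Let $L$ be the closed convex hull of its support, and put $\sigma_L(e)=\sup_{h\in L}e^\top h$. By (7), $\mathcal S(\rho)=\int\sigma_L\,d\mu$.

The measure $\mu$ is centered, and by Definition 4(3) it is not carried by a hyperplane. It therefore charges every open hemisphere, so $\mathcal S(\rho)=\infty$ if $L$ is unbounded. For bounded $L$, we have $\int\rho\log\rho\ge-\log\mathrm{vol}(L)$, with equality for the uniform law. It remains to minimize the translation-invariant quantity
$$-\log\mathrm{vol}(L)+\int\sigma_L\,d\mu.\tag{11}$$

For singleton blocks, or if $d_2=1$, the set $L$ is a box with side lengths $b_j$. Then (11) equals $\sum_j\{-\log b_j+\frac12b_j\int|e_j|\,d\mu\}$, which gives the stated lengths.

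For one block and $d_2\ge2$, we use two theorems of Minkowski (Schneider, 2014, Sections 7.2 and 8.2). First, every centered finite measure on the sphere that is not carried by a hyperplane is the surface area measure of a convex body. After a dilation, we obtain $K$ with surface area measure $S_K=\mathrm{vol}(K)\mu$. Second,
$$\int\sigma_L\,dS_K\ge d_2\,\mathrm{vol}(K)^{1-1/d_2}\,\mathrm{vol}(L)^{1/d_2},$$
with equality at $L=K$. Put $y=\{\mathrm{vol}(L)/\mathrm{vol}(K)\}^{1/d_2}$. Then (11) is at least
$$-\log\mathrm{vol}(K)+d_2(y-\log y)\ge-\log\mathrm{vol}(K)+d_2.$$
This value is attained at $L=K$. ∎

## E Proofs of Corollaries 7–10

**Corollary 7.** The log likelihood is smooth, and it is concave by Prékopa's theorem. A null direction $(b,g)$ of the Fisher information would satisfy $g_k=w^\top b$ almost surely for every $k$, so it is zero. Assumption 1 follows.

The model has $t_k=\gamma_k$ and $f_k=1\{y=k\}\,\phi(z-w^\top\beta)/P_\theta(y\mid w)$. The category probabilities are bounded away from zero near $\theta_0$, so Definition 4 holds. We have $l_kr_k=0$ and $\mathbb E_0l_k=\mathbb E_0r_k=\lambda_k$. Hence
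$$W_k(u)=(1-u)\lambda_k+u\lambda_k=\lambda_k,\qquad0<u<1.$$
The complete score $w(z-w^\top\beta)$ is the orthogonal sum of the observed and conditional scores. So $V_{\beta\beta}+V_{\rm mis}=\mathbb E_0ww^\top$. Apply Theorem 6(2). ∎

**Corollary 8.** The log likelihood is smooth and concave, with nonsingular information, so Assumption 1 holds. There is one threshold, $t_1=w^\top\gamma$, and the nonzero piece is $f(z)/P_\gamma(y\mid w)$. Definition 4 holds because $w$ is bounded and $\mathbb E_0ww^\top$ is nonsingular. We have $v_1=w$, $l_1r_1=0$, and
$$\mathbb E_0(l_1\mid w)=\mathbb E_0(r_1\mid w)=f(w^\top\gamma_0).$$
Apply Theorem 6(3).

Given a symmetric body, take $\gamma_0=0$ and draw $w$ from its normalized surface area measure. The limit body is a dilate of the given one. Rescaling $w$ removes the dilation. ∎

**Corollary 9.** Write $p(y\mid w,\gamma)=Pg_0(y)+(1-P)g_1(y)$, where $P=\Pr(z\le\gamma\mid w)$. We have $|g_0-g_1|/p(y\mid w,\gamma)\le1/\min(P,1-P)$. By the normal hazard bound, the first two derivatives of $\log p(y\mid w,\gamma)$ are therefore $O(1+|w|)$ and $O(1+w^2)$ near $\gamma_0$.

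The information is positive because $g_0\ne g_1$. The frequency of the event $\{g_0(y)>g_1(y)\}$ has a mean that is strictly monotone in $\gamma$, which gives uniformly consistent tests. So Assumption 1 holds.

Take $t_1=\gamma$ and $f_k=p(z\mid w)g_k(y)/p(y\mid w,\gamma)$. The score bound gives $\mathbb E_0\Lambda\le C\,\mathbb E_0[(1+w^2)e^{C|w|}]<\infty$. Since $\psi$ is homogeneous of degree one in $(l,r)$,
$$W(u)=\phi(\gamma_0)\int\psi(u;g_0(y),g_1(y))\,dy=\phi(\gamma_0)\Big(1-\int g_0^{1-u}g_1^u\Big).$$
Apply Theorem 6(2). ∎

**Corollary 10.** The inequality $|\log f(z-\gamma)-\log f(x-\gamma)|\le|x-z|^\alpha$ gives
$$p(z\mid x,\gamma)\le C\phi(x-z)e^{|x-z|^\alpha}.$$
So the conditional density is bounded. So are the first two derivatives of $\log p(x\mid\gamma)$, which equal $\mathbb E(x-z\mid x)$ and $\mathrm{Var}(x-z\mid x)-1$. The information in this location family is positive, and the sample mean gives tests. Assumption 1 follows.

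Put $Y_\gamma=\log p(z\mid x,\gamma)$. Uniformly in $(x,z)$,
$$Y_\gamma-Y_{\gamma'}=|z-\gamma'|^\alpha-|z-\gamma|^\alpha+O(|\gamma-\gamma'|).$$
Substitute $z=\gamma+(\gamma'-\gamma)s$ and use $\kappa<2$. As $\gamma,\gamma'\to\gamma_0$, dominated convergence gives
$$|\gamma-\gamma'|^{-\kappa}\int p(z\mid x,\gamma_0)(Y_\gamma-Y_{\gamma'})^2dz\to\frac{4c_\alpha}{f(0)}\,p(\gamma_0\mid x,\gamma_0).$$
The left side is bounded uniformly in $x$. Now apply (10), with $\mathrm{Var}\,Y=\frac12\mathbb E(Y_\gamma-Y_{\gamma'})^2$. For $q$ supported in a shrinking neighborhood of $\gamma_0$,
$$1-H(q;x)=\Big\{\frac{c_\alpha}{f(0)}\,p(\gamma_0\mid x,\gamma_0)+o(1)\Big\}\,\mathbb E_{q\otimes q}|\gamma-\gamma'|^\kappa.$$
The error is uniform in $q$ and bounded in $x$.

We have $\mathbb E_0\,p(\gamma_0\mid x,\gamma_0)=f(0)$. Summing as in Appendix C gives Assumption 2(1), with $\varepsilon_n=n^{-1/\kappa}$ and $G(\rho)=c_\alpha\mathbb E|h-h'|^\kappa$. The same expansion for two-point laws gives separation, since $|t|^\kappa\ge|t|-1$. So Theorem 2 applies.

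For uniqueness, take the transport midpoint of two minimizers, as in Appendix D. The function $|\cdot|^\kappa$ is strictly convex, so optimality forces the transport map to be a translation.

Finally, $G$ is concave and quadratic in $\rho$, so
$$G(\rho')\le2c_\alpha\iint|h-h'|^\kappa\rho'(h)\rho(h')\,dh\,dh'-G(\rho),$$
with equality at $\rho'=\rho$. The minimizer $\rho$ therefore also minimizes $\int\rho'\log\rho'$ plus this linear bound. The Gibbs variational principle gives the stated equation. ∎
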